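# A sum rule for recurrence in spiking neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a neuron's firing rate limits how much effective connectivity it can receive. For any stationary spike train of rate $r$ driven by Gaussian input, the input–output coherence integrated up to a frequency $F\gg r$ is at most $(1+o(1))\,r\ln(F/r)$. Nothing is assumed about the neuron model, synaptic filters, coupling strength, or precision of spike timing. The constant is sharp, and to leading order this is the only constraint on a decreasing coherence profile. Nearly perfect coherence is confined to a bandwidth of $r/2$, which is also sharp. In the theory of Wakhloo and Mizera, this coherence controls the multisynaptic expansion. Correlations in a homogeneous random spiking network are therefore mostly monosynaptic over any band $[0,F]$ much wider than the firing rate. We also prove network versions of the bound that do not use mean-field theory.

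## Introduction

*A neuron can follow its input closely at some frequencies, and loosely at all frequencies, but it cannot follow closely at all frequencies.* This is familiar from models in which membranes and synapses act as low-pass filters. Is it a property of those filters, or of spikes?

The answer matters for inferring connectivity. Wakhloo and Mizera [1] found that the spectral covariance of a large asynchronous network of essentially arbitrary cells is
$$C=(I-V)^{-1}\Lambda\,(I-V)^{-\dagger},\tag{1}$$
where $V$ is the effective connectivity and $\Lambda$ is diagonal. They recover synapses from the high-frequency truncation
$$C_{ij}\simeq V_{ij}C_{jj}+C_{ii}V_{ji}^*.\tag{2}$$
The truncation rests on an assumed decay $V\sim\omega^{-p}$ with $p>1$, which sets in at a model-dependent frequency. For analog units some such assumption is necessary: linear units coupled by pure delays have $|V_{ij}|$ independent of frequency.

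In this Letter, we show that no spiking network can behave in that way. For purely random connectivity, the expansion parameter of Eq. (1) at frequency $f=\omega/2\pi$ is
$$\gamma_i(f)=\sum_k|V_{ik}|^2\frac{C_{kk}}{C_{ii}}=1-\frac{\Lambda_{ii}}{C_{ii}}.\tag{3}$$
If cell $i$ fires at rate $r_i$, then for $F\gg r_i$
$$\int_0^F\gamma_i(f)\,df\;\le\; r_i\Big[\ln\frac F{r_i}+\ln\ln\frac F{r_i}+O(1)\Big],\tag{4}$$
with an absolute constant. The frequency scale needed for Eq. (2) can thus be bounded from the spike counts alone.

The proof uses the fact that the Fourier coefficients of a spike train are symmetric polynomials in the spike phases. We give it in the main text. The converse, the $r/2$ law and the finite-network results are proved in the Supplemental Material (SM). Earlier results include the pointwise bound $\gamma\le1$ [2], response functions of particular neuron models [3–5], and entropy bounds for spikes of finite timing precision [6,7]. We compare with these in the Discussion.

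## Model

**Spike trains:** A spike train $\psi(t)=\sum_a\delta(t-t_a)$ is a stationary point process with rate $r>0$ and finite second moments. Its spectral measure $\mu$ may have a singular part. We write $C(f)$ for the density of the absolutely continuous part.

**Inputs:** The input $\eta$ is a Gaussian process with spectral density $C_\eta$, jointly stationary with $\psi$. No other relation between the two is assumed. Their coherence is
$$\gamma(f)=\frac{|C_{\psi\eta}(f)|^2}{C(f)\,C_\eta(f)}\in[0,1],$$
set to zero where the denominator vanishes. We whiten $\eta$, adding independent noise where $C_\eta=0$, to obtain a unit white noise $\zeta$. If $h$ is the cross-spectral density of $\psi$ and $\zeta$, then $\gamma=|h|^2/C$.

**Networks:** In the dynamical mean-field theory (DMFT) of Ref. [1], cell $i$ receives a Gaussian cavity field with spectrum $\sum_k|\delta J_{ik}|^2C_{kk}$, where $\delta J$ is the disordered part of the synapses. The cell's first Hermite kernel is its response $R_{ii}$. Its coherence with the cavity field is therefore
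$$\gamma_i=\frac{|R_{ii}|^2\sum_k|\delta J_{ik}|^2C_{kk}}{C_{ii}}=1-|1+K_iR_{ii}|^2\frac{\Lambda_{ii}}{C_{ii}},\tag{5}$$
where $K_i$ is the feedback kernel due to reciprocal connections. This reduces to Eq. (3) when there is no reciprocal correlation or structured connectivity. Any bound on $\gamma$ thus applies to each spiking cell in each stationary solution of the DMFT.

## Sum rule

For $\beta>0$ define
$$L_\beta(r,F)=r\Big[1+\ln\Big(1+\frac{2F}{\beta r}\Big)\Big],\qquad \mathcal B(r,F)=\inf_{\beta>0}e^\beta L_\beta(r,F),$$
with $L_\beta(0,F)=0$. Both functions are increasing and concave in $r$, and homogeneous of degree one in $(r,F)$.

**Theorem 1.** *For every spike train, every Gaussian input and every $F>0$,*
$$\int_0^F\gamma(f)\,df\le\mathcal B(r,F).$$

Taking $\beta=1/\ln(F/r)$ gives Eq. (4). In particular, a tail $\gamma\sim af^{-2p}$ with $a>0$ requires $p\ge1/2$, and $a\le r$ when $p=1/2$. The bound is also informative at cortical values. For $r=5$ Hz and $F=500$ Hz, the choice $\beta=1/8$ shows that the band average of $\gamma$ is below $0.095$.

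**Attainable profiles.** Every decreasing profile that obeys the sum rule with some room to spare occurs.

**Theorem 2.** *For $\delta,\varepsilon\in(0,1)$ there is a constant $A$ with the following property. Let $\gamma_0\ge0$ be nonincreasing and integrable on $(0,\infty)$, with*
$$\int_0^F\gamma_0\,df\le(1-\delta)\,r\ln\Big(1+\frac F{Ar}\Big)\quad\text{for all }F.$$
*Then there is a causal neuron of rate $r$, driven by white noise, whose coherence satisfies*
$$\int_0^F(\sqrt\gamma-\sqrt{\gamma_0})^2df\le\varepsilon\Big(r+\int_0^F\gamma_0\,df\Big)\quad\text{for all }F.$$
*The same $\gamma$ occurs in a homogeneous solution of the DMFT.*

Applying this to a flat profile on $[0,F]$ shows that the supremum of $\int_0^F\gamma\,df$ over all neurons is $(1+o(1))\,r\ln(F/r)$. The profile $(1-\delta)r/(Ar+f)$ is also allowed, up to any cutoff.

**Critical bandwidth.** The logarithm disappears if the coherence must be close to one.

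**Theorem 3.** *Let $\ell=\ln(1/\varepsilon)>4$ and $\beta=\sqrt\varepsilon/\ell$. The set $\{f\in[0,F]:\gamma(f)\ge1-\varepsilon\}$ has measure at most*
$$\frac{1+1/\ell}{\ell-4}\,L_\beta(r,F).$$
*For each fixed $F$ this bound tends to $r/2$ as $\varepsilon\to0$. For $F\ge r/2$ the constant $1/2$ cannot be lowered.*

## Derivation

We now prove Theorem 1. A large coherence means that a filtered spike train points nearly along a Gaussian vector. We bound this alignment by counting the polynomials that can be formed from the spikes.

**Gaussian maxima.** For a nonempty set $\mathcal X\subset\mathbb C^d$, let $H(q)$ be the dimension of the span of $\{x^{\otimes q}:x\in\mathcal X\}$, with $H(0)=1$. Equivalently, $H(q)$ is the dimension of the space of homogeneous polynomials of degree $q$ restricted to $\mathcal X$. Put
$$Z_\beta=\sum_{q\ge0}e^{-\beta q}H(q),\qquad \Phi(g)=\sup_{x\in\mathcal X}\frac{|\langle x,g\rangle|^2}{\|x\|^2},$$
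where $0/0=0$. The next bound adapts Barvinok's tensor-power method [8].

**Proposition 1.** *If $g$ is a standard complex Gaussian vector, then $\mathbb E\exp(e^{-\beta}\Phi(g))\le Z_\beta$. If $\mathcal X$ is real and $g$ is a standard real Gaussian vector, the same holds with $\Phi/2$ in place of $\Phi$.*

*Proof.* Let $P_q$ be the orthogonal projection onto the span of the $x^{\otimes q}$. Since $\langle x,g\rangle^q=\langle x^{\otimes q},P_qg^{\otimes q}\rangle$, we have $\Phi^q\le\|P_qg^{\otimes q}\|^2$. By Wick's theorem, $\mathbb E\,g^{\otimes q}(g^{\otimes q})^\dagger$ is $q!$ times the projection onto symmetric tensors. Hence $\mathbb E\Phi^q\le q!\,H(q)$, and summing the exponential series gives the claim.

In the real case, take an independent copy $g'$ and use $\Phi\big((g+ig')/\sqrt2\big)\ge\Phi(g)/2$. ∎

**Counting polynomials.** Consider $N$ cells with spike counts $k_1,\dots,k_N$, and attach to each spike a variable on the unit circle. The *weight* of a Laurent monomial in these variables is the sum of the absolute values of its exponents.

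**Proposition 2.** *Let $\mathcal X$ be the image of a map whose coordinates are Laurent polynomials with monomials of weight at most $D$, symmetric in the variables of each cell. Then*
$$Z_\beta\le\frac1{1-e^{-\beta}}\prod_{i=1}^N(k_i+1)\,e^{L_\beta(k_i,D)}.$$

*Proof.* A product of $q$ coordinates is symmetric in each cell and has weight at most $qD$. Such polynomials are spanned by symmetrized monomials, which are indexed by one multiset of $k_i$ integers for each cell. A symmetrized monomial of weight $w$ is needed only when $q\ge w/D$. It therefore contributes at most $y^w/(1-e^{-\beta})$ to $Z_\beta$, where $y=e^{-\beta/D}$.

The sum of $y^w$ factorizes over cells. Splitting a multiset of $k$ integers into its $a$ nonnegative and $k-a$ negative entries bounds each factor by
$$\sum_{a=0}^k\Pi_a\Pi_{k-a},\qquad \Pi_a=\prod_{j=1}^a\frac1{1-y^j},$$
because $\Pi_a$ generates the partitions with at most $a$ parts. From $(1-e^{-u})^{-1}\le1+1/u$,
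$$\ln\Pi_a\le\int_0^a\ln\Big(1+\frac D{\beta s}\Big)ds\le L_\beta(a,D/2).$$
By concavity, $\ln(\Pi_a\Pi_{k-a})\le2L_\beta(k/2,D/2)=L_\beta(k,D)$. ∎

**Closing the bound.** Take a window $[0,T)$ and frequencies $f_m=m/T$ with $1\le m\le FT$. Define
$$X_m=\frac1{\sqrt T}\sum_{t_a\in[0,T)}e^{2\pi if_mt_a},\qquad g_m=\frac1{\sqrt T}\int_0^Te^{2\pi if_mt}\zeta(t)\,dt.\tag{6}$$
The $g_m$ are independent standard complex Gaussians. Fix a continuous filter $a(f)$ with compact support in $(0,F)$, and set $Y_m=a(f_m)X_m$. As $T\to\infty$ (App. A),
$$\frac1T\mathbb E\|Y\|^2\to\int|a|^2d\mu,\qquad \frac1T\mathbb E\sum_mY_m\bar g_m\to\int ah\,df.\tag{7}$$

Let $\mathcal X_k$ be the set of vectors $Y$ that $k$ spikes can produce, and let $\Phi_k$ be the corresponding maximum. Each $X_m$ is proportional to a power sum in the variables $e^{2\pi it_a/T}$, so Prop. 2 applies with $N=1$ and $D=FT$.

The actual spike count $\kappa$ is correlated with $g$, so we sum over its values:
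$$\mathbb E\exp\!\big[e^{-\beta}\Phi_\kappa-L_\beta(\kappa,FT)-3\ln(\kappa+2)\big]\le\frac1{1-e^{-\beta}}\sum_{k\ge0}\frac{k+1}{(k+2)^3}\le\frac1{1-e^{-\beta}}.\tag{8}$$
Jensen's inequality, concavity and $\mathbb E\kappa=rT$ give
$$\mathbb E\Phi_\kappa\le e^\beta TL_\beta(r,F)+O(\ln T).$$
By Cauchy–Schwarz, $|\mathbb E\langle Y,g\rangle|^2\le\mathbb E\|Y\|^2\,\mathbb E\Phi_\kappa$. Dividing by $T^2$ and using Eq. (7),
$$\Big|\int ah\,df\Big|^2\le e^\beta L_\beta(r,F)\int|a|^2d\mu.$$
Both sides are continuous in $a\in L^2((0,F),\mu)$, since $|h|^2\le C$. We may therefore take $a=\bar h/C$, set to zero on a null set carrying the singular part of $\mu$. Both integrals then equal $\int_0^F\gamma\,df$, which proves Theorem 1. ∎

The count in Prop. 2 does not depend on the filter $a$, and this is why timing precision drops out. A whitening filter can magnify arbitrarily small displacements of the spikes, but it cannot create new polynomials.

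## Multisynaptic weight

We now return to Eq. (1). In the setting of Eq. (3), $V$ is similar to the matrix $V_{ik}\sqrt{C_{kk}/C_{ii}}$, whose squared Frobenius norm is $\sum_i\gamma_i$. Schur's inequality and concavity then bound the eigenvalues $\lambda_\alpha$ of $V$:
$$\int_0^F\frac1N\sum_\alpha|\lambda_\alpha(f)|^2\,df\le\mathcal B(\bar r,F),$$
where $\bar r$ is the mean rate. The cells, filters and delays may be heterogeneous.

For statistically identical cells we can compute the error of Eq. (2). Let $W_{ij}$, $i\ne j$, be independent $\mathcal N(0,1/N)$ weights with a common filter. Then $V=\rho W$ with $|\rho|^2=\gamma$, and $\Lambda=c(1-\gamma)I$, where $c$ is the autospectrum. For $0<\gamma<1$, the matrix (1) satisfies (App. B)
$$\lim_{N\to\infty}\frac{\|C-c(I+V+V^\dagger)\|_F^2}{\|C-cI\|_F^2}=\frac{\gamma(3-2\gamma)}{2-\gamma}\le\frac32\gamma.\tag{9}$$
This ratio is the polysynaptic share of the squared cross-correlations. By Theorem 1, its average over $[0,F]$ is at most $3\mathcal B(r,F)/2F$. With $F=500$ Hz, that is below 15% for cells firing at 5 Hz and below 4% at 1 Hz. Both numbers hold for every neuron model and coupling strength.

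The same calculation recovers the known participation ratio $N(1-\gamma)^2$ of $C(f)$ [9,10]. Theorem 3 therefore says that random recurrence can make spiking activity nearly critical, and hence low-dimensional, only over a bandwidth of half the firing rate.

## Finite networks

Equations (1) and (5) come from a large-$N$ theory that Ref. [1] derives order by order in perturbation theory. We can avoid that theory by letting the weight matrix itself play the role of the Gaussian vector.

Let $X_{im}$ be the coefficients (6) for cell $i$. A *correlogram estimator* $\hat W$ is the output of a real-linear map applied to the array $(X_{im}\bar X_{jm})$, $1\le m\le FT$.

**Theorem 4.** *Put independent standard Gaussian weights $W$ on a fixed set of synapses among $N$ cells. Fix $T,F,\beta>0$ and a finite family $\mathcal A$ of correlogram estimators. With probability at least $1-e^{-N}$, every spike pattern on $[0,T)$ and every estimator in $\mathcal A$ satisfy*
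$$\frac{\langle W,\hat W\rangle^2}{2\|\hat W\|^2}\le e^\beta\Big[NTL_\beta(\bar r,2F)+3N\ln(2+\bar rT)+N+\ln\frac{|\mathcal A|}{1-e^{-\beta}}\Big],\tag{10}$$
*where $N\bar rT$ is the number of spikes in the pattern.*

Since the bound covers all patterns at once, the dynamics may depend on $W$ in any way. For a good estimator, the left side is about half the number of synapses. In a long recording, each spike thus resolves at most about $2\ln(F/\bar r)$ synapses through a fixed correlogram estimator.

For the sum rule itself, take independent $W_{ij}\sim\mathcal N(0,1/N)$, $i\ne j$. At fixed $W$, consider any jointly stationary spike trains with spectral densities $C_{ij}$ and finite fourth moments. Put
$$c=\frac1N\sum_jC_{jj},\qquad \chi_i=\sum_{j\ne i}W_{ij}C_{ij}.$$
Thus $\chi_i$ is the cross-spectrum between a cell and its unfiltered recurrent input. For a common synaptic filter, $|\chi_i|^2/(C_{ii}c)$ is the finite-network counterpart of $\gamma_i$. We assume the following, with constants independent of $N$:

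1. The mean rate is at most $r$.
2. The functions $C_{ii}$ and $\chi_i$ are uniformly bounded and Lipschitz on $\mathbb R$, and the $C_{ii}$ are uniformly bounded away from zero on $[0,F]$.
3. The state is asynchronous: for fixed $T$ and nonzero integers $m,m'$,
$$N^{-2}\sum_{i\ne j}\big|\mathrm{Cov}(X_{im}\bar X_{im'},X_{jm}\bar X_{jm'})\big|\to0.$$

**Theorem 5.** *Fix $F$. For almost every sequence of weight matrices, every sequence of networks satisfying 1–3 obeys*
$$\limsup_{N\to\infty}\frac1N\sum_i\int_0^F\frac{|\chi_i|^2}{C_{ii}\,c}\,df\le\mathcal B(r,2F).$$

The constants in assumption 2 do not enter the bound, and its leading term agrees with Eq. (4).

## Discussion

We have shown that spiking alone forces the effective connectivity to be weak at most frequencies above the firing rate.

Formulae of the type (1) were obtained for rate networks in Refs. [11] and for general cells in Ref. [1]. There, positivity of $\Lambda$ gives $\gamma\le1$ at each frequency, a bound of the same kind as the fluctuation–response inequality of Ref. [2]. Such bounds do not couple different frequencies.

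Decay of the response has been derived model by model [3–5], and Ref. [5] found a cutoff near the firing rate in the theta neuron. For a leaky integrate-and-fire cell whose input is white noise, the response in Refs. [3,4] gives $\gamma\simeq r/(\pi f)$. That cell attains a fraction $1/\pi$ of our bound.

The closest precedent is information-theoretic. If spikes lie on a grid of spacing $\Delta t$, then $-\int\ln(1-\gamma)\,df$ is at most their entropy rate, which is at most about $r\ln(e/r\Delta t)$ [6,7]. This diverges as $\Delta t\to0$, and one cannot substitute $1/F$ for $\Delta t$. Indeed, the example in SM.2 makes $-\int_0^F\ln(1-\gamma)\,df$ arbitrarily large at fixed $r$ and $F$. General covering bounds for polynomial images [12] do not suffice either, since here they grow as $T\ln T$.

Our results add (i) a bound that survives unlimited timing precision, (ii) a matching converse, (iii) the sharp bandwidth for nearly perfect coherence, and (iv) versions that hold without a mean-field approximation.

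The sum rule has limits. It controls averages over frequency, so it allows narrow resonances and does not replace the entrywise error estimates of Ref. [1]. It constrains only the disordered part of the connectivity, and says nothing about the few collective modes of a balanced network. Sharpness is established for single cells and DMFT solutions, not for finite networks. We do not know whether the $\ln\ln$ term in Eq. (4) is necessary.

## References

[1] A. J. Wakhloo and S. Mizera, *Connectivity from activity in spiking neural networks*, arXiv:2611.21592.

[2] A. Dechant, *Finite-frequency fluctuation-response inequality*, arXiv:2510.15228.

[3] N. Brunel, F. S. Chance, N. Fourcaud, and L. F. Abbott, Phys. Rev. Lett. **86**, 2186 (2001).

[4] B. Lindner and L. Schimansky-Geier, Phys. Rev. Lett. **86**, 2934 (2001).

[5] B. Naundorf, T. Geisel, and F. Wolf, arXiv:physics/0307135.

[6] D. M. MacKay and W. S. McCulloch, Bull. Math. Biophys. **14**, 127 (1952).

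[7] F. Rieke, D. Warland, R. de Ruyter van Steveninck, and W. Bialek, *Spikes* (MIT Press, 1997).

[8] A. Barvinok, *Estimating maximum by moments for functions on orbits*, arXiv:math/0201020.

[9] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

[10] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Phys. Rev. Lett. **131**, 118401 (2023).

[11] X. Shen and Y. Hu, arXiv:2508.05288; A. J. Wakhloo, arXiv:2604.24141; D. G. Clark, arXiv:2604.23489.

[12] Y. Zhang and J. Kileel, arXiv:2311.05116.

[13] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, Vol. I (Springer, 2003), Ch. 8.

[14] Z. D. Bai and Y. Q. Yin, Probab. Theory Relat. Fields **73**, 555 (1986).

[15] J.-P. Kahane, Ann. Sci. Math. Québec **9**, 105 (1985); N. Berestycki, Electron. Commun. Probab. **22**, no. 27 (2017).

[16] N. Alon, Combin. Probab. Comput. **18**, 3 (2009).

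[17] B. F. Logan, *Click modulation*, AT&T Bell Lab. Tech. J. **63**, 401 (1984).

## Appendix A: Finite windows

Let $\mathcal K_m(f)=\sin^2(\pi(Tf-m))/(\pi(Tf-m))^2$, so that $\sum_{m\in\mathbb Z}\mathcal K_m=1$ and $\int T\mathcal K_m\,df=1$. For $m\neq0$, stationarity gives $\mathbb EX_m=0$ and
$$\mathbb E|X_m|^2=T\int\mathcal K_m\,d\mu,\qquad \mathbb EX_m\bar g_m=T\int\mathcal K_m\,h\,df.$$
If $u$ is continuous with compact support in $(0,F)$, then $\sum_mu(f_m)\mathcal K_m(f)\to u(f)$ pointwise. For $T\ge1$ the sum is bounded by a constant times $(1+f^2)^{-1}$.

This function is $\mu$-integrable because $\mu$ is translation bounded [13]. It is integrable against $|h|\,df$ because $2|h|\le1+C$. Dominated convergence with $u=|a|^2$ and $u=a$ gives Eq. (7).

## Appendix B: Path weights

Bai and Yin [14] proved that $\limsup_N\|W^k\|\le k+1$ almost surely for matrices with i.i.d. centered entries of variance $1/N$ and finite rescaled fourth moment. Deleting the Gaussian diagonal changes $W$ by $o(1)$ in norm. Hence, for $|\rho|<1$, the series for $(I-\rho W)^{-1}$ converges in norm uniformly in large $N$.

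Define $U_{ab}=W^a(W^\top)^b-W^{a-1}(W^\top)^{b-1}$, omitting the second term if $ab=0$. Equation (1) becomes
$$C/c=\sum_{a,b\ge0}\rho^a\bar\rho^{\,b}\,U_{ab}.$$
Counting noncrossing Wick pairings gives
$$\frac1N\mathrm{tr}\big[W^a(W^\top)^bW^{b'}(W^\top)^{a'}\big]\to\delta_{a-b,\,a'-b'}\big(1+\min\{a,b,a',b'\}\big)$$
in probability. The $U_{ab}$ are therefore asymptotically orthonormal for the normalized trace. The terms with $a+b=n$ carry squared weight $(n+1)\gamma^n$.

The ratio in Eq. (9) is the sum of these weights over $n\ge2$, divided by their sum over $n\ge1$. The sum over all $n$ is $(1-\gamma)^{-2}$, which gives the participation ratio.

# Supplemental material

## SM.1 Attainable profiles

We prove Theorem 2 using a Poisson neuron whose intensity is a truncated exponential of its filtered input. The truncation is borrowed from the theory of Gaussian multiplicative chaos [15].

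**Setup.** Choose the unit of time so that $Ar=1$, and put $s=\gamma_0/r$. The hypothesis becomes
$$\sigma(F)\equiv\int_0^Fs\,df\le(1-\delta)\ln(1+F).$$
Since $s$ is nonincreasing, letting $F\to0$ shows that $s\le1$.

Let $x_F$ be $\zeta$ passed through the transfer function $\sqrt{s(|f|)}\,1_{|f|\le F}$. Its variance is $2\sigma(F)$. Write $x=x_\infty=k*\zeta$. For a constant $b>0$, define
$$w(t)=e^{x(t)-\sigma(\infty)}1_{E_t},\qquad E_t=\{x_F(t)\le(2+\delta)\sigma(F)+b\ \text{ for all }F\}.$$

**Mean and linear kernel.** Tilt the measure by $e^{x(0)-\sigma(\infty)}$. This shifts $\zeta(-u)$ by $k(u)$. The process $x_F(0)-2\sigma(F)$ is then a Brownian motion in the variable $v=2\sigma(F)$. The event $E_0$ fails only if it crosses the line $b+\delta v/2$, so
$$P\equiv\mathbb Ew\ge1-e^{-\delta b}.$$

The linear kernel $\mathbb E[w(0)\zeta(-u)]/P$ equals $k+l$, where $l$ is the tilted mean of the centered noise given $E_0$. For any centered unit-variance variable $\xi$,
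$$|\mathbb E\,\xi1_{E_0}|=|\mathbb E\,\xi1_{E_0^c}|\le\sqrt{1-P}$$
under the tilted measure. Hence $\|l\|_2\le\sqrt{1-P}/P$.

**Second moment.** Fix $t>0$, take $F=1/(4t)$, and put $y=x-x_F$. This process is independent of $x_F$, and
$$\mathrm{Cov}(y(0),y(t))=2\int_F^\infty s(f)\cos(2\pi ft)\,df\le0.$$
The inequality holds because $s$ is nonincreasing and $\int_F^u\cos(2\pi ft)\,df\le0$ for all $u\ge F$.

In the product $w(0)w(t)$, bound $x_F(t)$ using $E_t$ and then drop both indicators. This gives
$$\mathbb Ew(0)w(t)\le e^{b+(1+\delta)\sigma(F)}\le e^b\Big(1+\frac1{4t}\Big)^{1-\delta^2}.$$
The singularity is integrable. Thus $\mathbb E(\int_0^1w)^2\le B$, where $B$ depends only on $\delta$ and $b$.

**Causality.** For a latency $t_0>0$, define
$$\tilde w(t)=P^{-1}\,\mathbb E[w(t-t_0)\mid\zeta(u),\,u\le t].$$
This is a stationary, nonnegative, causal functional with mean one. By the tower property,
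$$\mathbb E\Big(\int_0^1\tilde w\Big)^2=\frac2P\,\mathbb E\int_0^1\tilde w(t)\int_t^1w(u-t_0)\,du\,dt.$$
Cauchy–Schwarz then gives $\mathbb E(\int_0^1\tilde w)^2\le4B/P^2$.

As a square-integrable functional of white noise, $\tilde w$ has a spectral density $C_w$. Since $\tilde w\ge0$, for every $f_0$,
$$\frac4{\pi^2}\int_{f_0-1/2}^{f_0+1/2}C_w\,df\le\mathrm{Var}\int_0^1e^{2\pi if_0t}\tilde w(t)\,dt\le\frac{4B}{P^2}.$$
The integral of $C_w$ over any unit interval is therefore at most $B'=\pi^2B/P^2$.

Up to a time shift, the linear kernel of $\tilde w$ is $(k+l)1_{u>-t_0}$, which we write as $k+l'$. Since $\sqrt s$ is nonincreasing and at most one, $|k(u)|\le1/(\pi|u|)$. It follows that
$$\|l'\|_2\le\frac{\sqrt{1-P}}P+\frac1{\pi\sqrt{t_0}}.$$

**Coherence.** Let the neuron emit Poisson spikes with intensity $r\tilde w(t)$. Then $C=r+r^2C_w$ and
$$\sqrt{\gamma/r}=\frac{|\sqrt s+\hat l'|}{\sqrt{1+rC_w}}.$$
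Using $1-(1+u)^{-1/2}\le\sqrt u$, we get $|\sqrt{\gamma/r}-\sqrt s|\le|\hat l'|+\sqrt{rsC_w}$. Summing over unit intervals and using the monotonicity of $s$ gives $\int_0^FsC_w\le B'(1+\sigma(F))$. Hence
$$\int_0^F\big(\sqrt{\gamma/r}-\sqrt s\big)^2df\le2\|l'\|_2^2+\frac{2B'}A\big(1+\sigma(F)\big).$$
Choose $b$ and $t_0$ so that $2\|l'\|_2^2\le\varepsilon/2$, and then take $A\ge4B'/\varepsilon$. None of these choices depends on $s$. This proves the stated estimate.

**Self-consistency.** The spectrum $C$ is at least $r$ and has bounded unit averages. By the Paley–Wiener theorem, there is a causal square-integrable filter $\Gamma$ with $|\Gamma|^2=[(1+\omega^2)C]^{-1}$.

Use this filter at every synapse, with independent centered weights of variance $1/N$. Cancel each cell's static input by a constant external bias. The cavity field then has spectrum $|\Gamma|^2C=(1+\omega^2)^{-1}$. Each cell causally recovers the white noise $\zeta=(1+\partial_t)\eta$ and fires as above. Its output spectrum is $C$, which closes the DMFT. ∎

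## SM.2 Critical bandwidth

The constant $1/2$ comes from the fact that a spike supplies one real parameter, while a Fourier mode has two. To use this, we combine Chebyshev polynomials with a standard rank argument [16].

**Proposition 3.** *Let $\mathcal X\subset\mathbb R^d$ and $0<\beta\le\varphi\le1$. If $\nu$ lines spanned by points of $\mathcal X$ have pairwise angles at least $\varphi$, then*
$$\ln\nu\le(1+\beta/\varphi)\ln(8Z_\beta)+1.$$

*Proof.* Choose unit vectors $x_a$ on the lines. Consider the symmetric matrix with entries $T_q(\langle x_a,x_b\rangle/\cos\varphi)$, where $T_q$ is the Chebyshev polynomial.

All powers in $T_q$ have the parity of $q$. Multiplying them by powers of $\|x_a\|^2=1$ makes each entry homogeneous of degree $q$ in $x_a$. The rank is therefore at most $H(q)\le Z_\beta e^{\beta q}$.

The off-diagonal entries have modulus at most one. Since $\cos\varphi\cosh\varphi\le1$, the common diagonal entry is at least $\cosh q\varphi\ge e^{q\varphi}/2$. The inequality $\mathrm{rank}\ge(\mathrm{tr})^2/\|\cdot\|_F^2$ now gives
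$$\frac{e^{-\beta q}}{Z_\beta}\le\frac1\nu+4e^{-2q\varphi}.$$
For $q=\lceil\varphi^{-1}\ln(8Z_\beta)\rceil$, the last term is at most half the left side. Thus $\nu\le2Z_\beta e^{\beta q}$, which implies the claim. ∎

**Upper bound in Theorem 3.** Let $\Omega$ be the set in the theorem, and suppose $|\Omega|>0$. Approximate $\Omega$ in measure by a finite union $U$ of open intervals in $(0,F)$. As in the main text, approximate $1_U\bar h/C$ in $L^2(\mu)$ by a continuous filter $a$ with compact support in $U$.

Keep only the $n=T|U|+O(1)$ modes with $f_m\in U$. By Eq. (7), the limit of $T^{-1}\mathbb E\|g-Y\|^2$ can be made arbitrarily close to $\int_\Omega(1-\gamma)\le\varepsilon|\Omega|$. For any $\tau>0$, we may thus arrange that for large $T$
$$\mathbb E\|g-Y\|^2\le(1+\tau)\varepsilon n.$$

Regard $\mathcal X_k$ as a subset of $\mathbb R^{2n}$. Proposition 2 still applies with $D=FT$. Put $\varphi=\sqrt\varepsilon$ and choose a maximal $\varphi$-separated family of $\nu_k$ lines spanned by its points. If $\mathcal X_k=\{0\}$, take one arbitrary line. Propositions 2 and 3 give
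$$\mathbb E\ln\nu_\kappa\le(1+1/\ell)\,TL_\beta(r,F)+O(\ln T).$$

Let $\Delta_k$ be the distance from $g$ to the nearest line of the $k$th family. Projecting $g$ onto the line through $Y$ shows that $\Delta_\kappa\le\|g-Y\|+\varphi\|g\|$. Hence $\mathbb E\Delta_\kappa^2\le(4+2\tau)\varepsilon n$.

On the other hand, the squared distance from $g$ to a fixed line is a sum of $2n-1$ squared Gaussians of variance $1/2$. Therefore $\mathbb Ee^{-\Delta_k^2/\varepsilon}\le\nu_k\,\varepsilon^{n-1/2}$, and summing over $k$ gives
$$\mathbb E\exp\!\big[-\Delta_\kappa^2/\varepsilon-\ln\nu_\kappa-2\ln(\kappa+2)\big]\le\varepsilon^{n-1/2}.$$
By Jensen's inequality,
$$n(\ell-4-2\tau)\le(1+1/\ell)\,TL_\beta(r,F)+O(\ln T).$$
Divide by $T$ and let $T\to\infty$. Then let $\tau\to0$ and $|U|\to|\Omega|$. This proves the bound. Its limit is $r/2$, because $L_\beta=r[\ell/2+O(\ln\ell)]$ at fixed $F/r$.

**Sharpness.** We use pulse-position modulation (compare Ref. [17]). Let $\eta$ have unit spectral density on $|f|<r/2$ and none elsewhere. Let $s_j$ be a lattice of spacing $1/r$ with an independent uniform phase, and place spikes at $s_j+\alpha\eta(s_j)$. This rule is causal, since a band-limited process is determined by its past.

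Let $u$ be a real Schwartz function whose transform has compact support in $0<|f|<r/2$. Poisson summation gives
$$\sum_ju(t-s_j)=0,\qquad \sum_ju'(t-s_j)\,\eta(s_j)=r\,(u'*\eta)(t).$$
By Taylor expansion, $u*\psi=-\alpha r\,u'*\eta+O(\alpha^2)$ in $L^2$.

Choose $u$ so that the transform $v$ of $u'$ is real and even. The Cauchy–Schwarz inequality $|\int ah|^2\le\int\gamma\cdot\int|a|^2d\mu$ on $(0,r/2)$, with $a=\hat u$, yields
$$\liminf_{\alpha\to0}\int_0^{r/2}\gamma\,df\ge\frac{\big(\int_0^{r/2}v\big)^2}{\int_0^{r/2}v^2}.$$
Letting $v$ approach the indicator of the band makes the right side tend to $r/2$. Thus $\gamma\to1$ in measure on $(0,r/2)$. ∎

## SM.3 Finite networks

**Proof of Theorem 4.** Fix an estimator and counts $k_1,\dots,k_N$. The entries of $\hat W$ are Laurent polynomials of weight at most $2FT$, symmetric in each cell's spikes. Let $\Phi$ be the corresponding maximum over spike times.

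Propositions 1 and 2 apply as in Eq. (8). They show that
$$\sum_{\mathcal A}\sum_{k_1,\dots,k_N}\exp\Big[\tfrac12e^{-\beta}\Phi(W)-\sum_i\big(L_\beta(k_i,2FT)+3\ln(k_i+2)\big)\Big]$$
has expectation at most $|\mathcal A|/(1-e^{-\beta})$. By Markov's inequality, the sum exceeds $e^N$ times this value with probability at most $e^{-N}$. Outside that event, each term obeys the same bound. Taking logarithms and using concavity in the $k_i$ gives Eq. (10). ∎

**Proof of Theorem 5.** Denote the quantity to be bounded by $I_N$. All expectations below are at fixed $W$.

By assumption 2, the functions $\chi_i/(C_{ii}c)$ are uniformly bounded and Lipschitz on $[0,F]$. Given $\varepsilon>0$, each is uniformly within $\varepsilon$ of some $a_i$ from a finite set of continuous functions. This set does not depend on $N$, $T$ or $W$. For $i\neq j$, define
$$\hat W_{ij}=\mathrm{Re}\sum_{1\le m\le FT}\overline{a_i(f_m)}\,X_{im}\bar X_{jm}.$$
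This estimator belongs to a fixed family with $\ln|\mathcal A|=O_\varepsilon(N)$.

By Borel–Cantelli, Eq. (10) holds for $\sqrt NW$ for all large $N$, almost surely. It does so simultaneously for rational $\varepsilon$, $T$ and $\beta$, and for integer bounds in assumption 2.

*Overlap.* The expectation of $\sum_jW_{ij}X_{im}\bar X_{jm}$ is $T\int\mathcal K_m\chi_i\,df=\chi_i(f_m)+o_T(1)$, uniformly in $i$, $m$ and $N$. Therefore
$$\mathbb E\langle W,\hat W\rangle=NT\,[I_N+O(\varepsilon)+o_T(1)].$$

*Norm.* Put $a_i(-f)=\overline{a_i(f)}$ and $Q^i_{mm'}=\mathbb EX_{im}\bar X_{im'}$, for $0<|m|,|m'|\le FT$. At fixed $T$, assumption 3 gives
$$\mathbb E\|\hat W\|^2=\frac14\sum_{i\ne j}\sum_{m,m'}\overline{a_i(f_m)}\,a_i(f_{m'})\,Q^i_{mm'}\overline{Q^j_{mm'}}+o(N^2).$$
The $Q^i_{mm'}$ are the matrix elements of multiplication by $C_{ii}$ between the Fourier transforms of the windowed exponentials. These transforms are orthonormal, so Bessel's inequality gives
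$$\sum_{m'}|Q^i_{mm'}-\delta_{mm'}C_{ii}(f_m)|^2\le T\int\mathcal K_m(f)\,|C_{ii}(f)-C_{ii}(f_m)|^2df=O(1/T).$$
Thus $Q^i$ is within $O(1)$ of $\mathrm{diag}\,C_{ii}(f_m)$ in Frobenius norm. Replacing both factors by these diagonal matrices costs $O(\sqrt T)$ per pair, and hence
$$\mathbb E\|\hat W\|^2=\tfrac12N^2T\,[I_N+O(\varepsilon)+o_T(1)]+o(N^2).$$

*Conclusion.* Combining Eq. (10) with Cauchy–Schwarz, Jensen's inequality and assumption 1,
$$N\,(\mathbb E\langle W,\hat W\rangle)^2\le2\,\mathbb E\|\hat W\|^2\cdot e^\beta NT\,[L_\beta(r,2F)+o_T(1)].$$
Insert the two estimates above and divide by $N^3T^2$. Let $N\to\infty$ along a subsequence attaining $I=\limsup I_N$, then $T\to\infty$, and then $\varepsilon\to0$. We obtain $I^2\le I\,e^\beta L_\beta(r,2F)$. Taking the infimum over $\beta$ completes the proof. ∎
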